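# Squaring and multiplying a matrix by its transpose in a field extension, via hyperelliptic curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an extension of degree $d\ge2$ of a field $K$ of characteristic different from two. We ask how many matrix products over $K$ are needed to multiply a matrix over $E$ by its transpose, when linear combinations and transpositions are free. This is also the number of non-scalar multiplications needed to square an element of $E$. A general product needs at least $2d-1$. We prove the lower bound $\lceil 3d/2\rceil-1$ and give an algorithm that attains it over $\mathbb F_q$ for odd $q\ge\lceil 3d/2\rceil-2$, for simple extensions of complete valued fields, and for infinitely many number fields of each degree. The algorithm uses rational points on a hyperelliptic curve. For even $d\ge6$ we prove that the bound cannot be attained without such points, so the condition on $q$ is then sharp. For all large odd $q$ and all $d$, we obtain $(3/2+O(1/\log q))\,d$ products. Finally, we determine the optimal counts for conjugate transposition in separable extensions with $|K|\ge 2d-1$, and for both transpositions over the real quaternions.

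## 1 Introduction

Evaluation and interpolation multiply two elements of a simple extension $E/K$ of degree $d$ with $2d-1$ multiplications in $K$, provided that $|K|\ge 2d-2$. No algorithm uses fewer [9, 16], and Winograd and de Groote showed that the condition on $K$ is necessary for equality [16, 11]. These formulas remain valid with matrix coefficients. For $d=2$ they give the 3M method for complex matrices.

Dumas, Pernet and Sedoglavic observed that, in a quadratic extension, the product $MM^{\mathsf T}$ needs only two matrix products over the base field [6], [7, §6.1]. This is their *2M method*. Our question is what becomes of it in degree $d$. The count $3$ becomes $2d-1$. What does the count $2$ become?

For $1\times1$ matrices, this asks for the multiplicative complexity of squaring in $E$. To our knowledge, the best previous counts are $2d-1$ in general, and $2d-2$ when the quadratic formula can be applied in a tower. See [4, 5] for the formulas used in small degrees. The faster formulas of [10] apply only in a subgroup of $E^*$. We show that the saving grows linearly with $d$. Put
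$$r=\lceil 3d/2\rceil-1 .$$
Our results, all in characteristic different from two, are the following.

1. Every extension of degree $d$ requires at least $r$ products (Theorem 11).
2. Exactly $r$ products are needed for $\mathbb F_{q^d}/\mathbb F_q$ when $q\ge r-1$, for every simple extension of a complete valued field, and for infinitely many number fields of each degree (Theorem 5 and Section 4).
3. For even $d\ge6$, $r$ products suffice if and only if the minimal polynomial of some generator of $E$ takes square values at $r-1$ points of $K$ (Theorem 12). This is a counterpart for squaring of the theorem of Winograd and de Groote.
4. Over every sufficiently large finite field, $(3/2+O(1/\log q))\,d$ products suffice in all degrees (Theorem 16).
5. For conjugate transposition in a separable extension with $|K|\ge2d-1$, the optimal count is $d$. For the quaternions, the counts $7$ (transpose) and $6$ (conjugate transpose) of [7] drop to $6$ and $4$, which are optimal over ordered fields. This settles Open questions 1 and 2 of [7].

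As usual, these counts exclude multiplications by constants. They also charge a symmetric product $XX^{\mathsf T}$ as much as a general one. Section 5.3 gives the optimal cost when symmetric products are cheaper.

Section 2 fixes the model and Section 3 presents the algorithm. Section 4 describes fields to which it applies. Section 5 proves minimality and the converse. Section 6 treats extensions of large degree over a fixed finite field, and Section 7 treats conjugation and the quaternions.

## 2 Preliminaries

Throughout, $K$ has characteristic different from two. Except in Section 7.2, $E/K$ is a field extension of degree $d\ge2$. We write
$$e=\lceil d/2\rceil,\qquad r=d+e-1,\qquad \operatorname{Sym}(P)=\tfrac12(P+P^{\mathsf T}).$$
A $K$-linear form on $E$ is applied to matrices entrywise.

**Definition 1.** A *scheme with $\ell$ products* consists of linear forms $\alpha_j,\beta_j:E\to K$ and elements $z_j,z'_j\in E$ such that every matrix $M$ over $E$, of any size, satisfies
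$$MM^{\mathsf T}=\sum_{j=1}^{\ell}\bigl(z_jP_j+z'_jP_j^{\mathsf T}\bigr),\qquad P_j=\alpha_j(M)\,\beta_j(M)^{\mathsf T}.$$
The product $P_j$ is *symmetric* if $\alpha_j$ and $\beta_j$ are proportional, and *general* otherwise. The least possible $\ell$ is denoted by $\mu(E/K)$.

Schemes for the conjugate transpose, and schemes over the quaternions, are defined in the same way. The 2M, 6M and 7M methods of [7] have this form.

**Lemma 2.** *The number $\mu(E/K)$ is the least $\ell$ for which there is an identity*
$$x^2=\sum_{j=1}^{\ell}\alpha_j(x)\beta_j(x)\,z_j\qquad(x\in E).\tag{1}$$

*Proof.* A scheme applied to $1\times1$ matrices gives such an identity. Conversely, polarizing (1) gives
$$xy=\tfrac12\sum_j\bigl(\alpha_j(x)\beta_j(y)+\beta_j(x)\alpha_j(y)\bigr)z_j.\tag{2}$$
Applying (2) to each term of each entry of $MM^{\mathsf T}$ gives $MM^{\mathsf T}=\sum_jz_j\operatorname{Sym}(P_j)$. ∎

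A division-free straight-line program computing quadratic forms with $\ell$ non-scalar multiplications can be replaced by $\ell$ products of linear forms. Over an infinite field this also holds for programs with $\ell$ non-scalar multiplications and divisions [15], [1, §14.1]. Hence $\mu(E/K)$ is the multiplicative complexity of squaring in $E$.

Our algorithm depends on the following property.

**Definition 3.** Let $E=K(\theta)$ and let $f$ be the monic minimal polynomial of $\theta$. Set $F=f$ if $d$ is even and $F=tf$ if $d$ is odd, so that $F\in K[t]$ is monic of degree $2e$. The generator $\theta$ is *admissible* if there are distinct $t_1,\dots,t_{r-1}\in K$ and elements $y_j\in K$, possibly zero, with $F(t_j)=y_j^2$.

When $E/K$ is separable, the pairs $(t_j,y_j)$ are rational points of the curve $y^2=F(t)$, of genus $e-1$.

We will also complete squares. A monic polynomial of degree $2k$ can be written uniquely as $h^2-\rho$, with $h$ monic of degree $k$ and $\deg\rho<k$. The coefficients of $h$ are found from the top down, dividing only by $2$. In particular, the coefficients of $h$ and $\rho$ are polynomials in the given ones.

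## 3 An algorithm for the product of a matrix by its transpose with $\lceil 3d/2\rceil-1$ multiplications

Write $M=X(\theta)$, where $X$ is a polynomial of degree less than $d$ whose coefficients are matrices over $K$. The usual method interpolates $XX^{\mathsf T}$, of degree $2d-2$. We interpolate instead
$$N=XX^{\mathsf T}-F\,VV^{\mathsf T},\tag{3}$$
which has the same value at $\theta$ for every $V$. A suitable $V$ cancels the top $\lfloor d/2\rfloor$ coefficients. At a point where $F$ is a square, $N$ is a difference of squares and still costs only one product.

> **Algorithm 4.** Product of a matrix by its transpose in an extension
>
> **Require:** an admissible generator $\theta$, its points $(t_j,y_j)$, and $F=h^2-\rho$ with $h$ monic and $\deg\rho<e$.
>
> **Require:** $M=X(\theta)\in E^{m\times n}$, with $X\in K^{m\times n}[t]$ and $\deg X<d$.
>
> **Ensure:** $MM^{\mathsf T}$.
>
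> 1. Divide by $h$: write $X=U+hV$, with $U=\sum_{i<e}U_it^i$ and $V=\sum_{i<d-e}V_it^i$.
> 2. For $1\le j\le r-1$, compute $P_j=\bigl(X(t_j)+y_jV(t_j)\bigr)\bigl(X(t_j)-y_jV(t_j)\bigr)^{\mathsf T}$.
> 3. Compute $P_r=2\,U_{e-1}V_{d-e-1}^{\mathsf T}$.
> 4. Find the polynomial $N$ of degree at most $r-1$ whose coefficient of $t^{r-1}$ is $\operatorname{Sym}(P_r)$ and which satisfies $N(t_j)=\operatorname{Sym}(P_j)$ for $j<r$.
> 5. Return $N(\theta)$.

**Theorem 5.** *Algorithm 4 is correct. It uses $r$ matrix products over $K$ and $O(d^2(mn+m^2))$ additions and multiplications by constants. Hence $\mu(E/K)\le\lceil3d/2\rceil-1$ whenever $E$ has an admissible generator.*

*Proof.* Define $N$ by (3). Since $F(\theta)=0$, we have $N(\theta)=MM^{\mathsf T}$. Substituting $X=U+hV$ and $F=h^2-\rho$ gives
$$N=UU^{\mathsf T}+h\,(UV^{\mathsf T}+VU^{\mathsf T})+\rho\,VV^{\mathsf T}.$$
The degrees of the three terms are at most
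$$2e-2,\qquad d+e-2=r-1,\qquad 2d-e-3.$$
The first and the last are at most $r-2$, because $e<d\le2e$. So $\deg N\le r-1$, and the coefficient of $t^{r-1}$ is $\operatorname{Sym}(P_r)$.

For $j<r$, we have
$$P_j=N(t_j)+y_j\bigl(V(t_j)X(t_j)^{\mathsf T}-X(t_j)V(t_j)^{\mathsf T}\bigr).$$
The last term is skew-symmetric, so $N(t_j)=\operatorname{Sym}(P_j)$. Step 4 therefore recovers $N$.

Apart from the products, the algorithm applies fixed linear maps of size $O(d)\times O(d)$ to the coefficients of each matrix entry. This gives the operation count. ∎

**Examples 6.** For $f=t^2+1$ and $M=A+\theta B$, take $h=t$ and the point $(0,1)$. The two products are $(A+B)(A-B)^{\mathsf T}$ and $2AB^{\mathsf T}$. This is the 2M method.

For an irreducible cubic $f=t^3+at^2-a$, the points are $(0,0)$ and $(\pm1,1)$. To square $x=x_0+x_1\theta+x_2\theta^2$, compute the four products
$$m_0=x_0^2,\qquad m_\pm=(x_0\pm x_1)(x_0\pm x_1+2x_2),\qquad m_\infty=x_2(2x_1-ax_2).$$
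Then
$$x^2=(m_0+am_\infty)+\Bigl(\frac{m_+-m_-}2-m_\infty\Bigr)\theta+\Bigl(\frac{m_++m_-}2-m_0-am_\infty\Bigr)\theta^2 .$$

The familiar identity $(u+t^ev)^2\equiv u(u+2t^ev) \pmod{t^{2e}}$ for truncated power series corresponds to the degenerate case $\rho=0$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|---|---|
| General product | 3 | 5 | 7 | 9 | 11 | 15 | 23 |
| Square, by interpolation and the quadratic formula | 2 | 5 | 6 | 9 | 10 | 14 | 22 |
| Square, by Algorithm 4 | 2 | **4** | **5** | **7** | **8** | **11** | **17** |

*Table 1. Non-scalar multiplications in $\mathbb F_{q^d}/\mathbb F_q$, for large odd $q$.*

## 4 Extensions with admissible generators

### 4.1 Finite fields

We use Weil's bound [12, Theorem 5.41]. If $\chi$ is the quadratic character of $\mathbb F_Q$ and $G$ is a squarefree polynomial of degree $k\ge1$, then $\bigl|\sum_x\chi(G(x))\bigr|\le(k-1)\sqrt Q$.

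Over a large base field, the modulus can be prescribed.

**Proposition 7.** *If $q$ is odd and $q\ge(d+3)^2$, every generator of $\mathbb F_{q^d}/\mathbb F_q$ is admissible.*

*Proof.* The polynomial $F$ is squarefree of degree at most $d+1$. It therefore takes square values at no fewer than $(q-d\sqrt q)/2\ge3(d+3)/2>r$ points. ∎

If the modulus may be chosen, it is enough that $K$ contain $r-1$ elements.

**Proposition 8.** *If $q$ is odd and $q\ge r-1$, then $\mathbb F_{q^d}/\mathbb F_q$ has an admissible generator.*

*Proof.* Let $\eta$ and $\chi$ be the quadratic characters of $\mathbb F_q$ and $\mathbb F_{q^d}$. If $d$ is even, choose $s=r-1$ distinct points $t_j\in\mathbb F_q$ and put $\epsilon_j=1$. If $d$ is odd, the point $(0,0)$ is always available. In that case choose $s=r-2$ distinct nonzero points $t_j$ and put $\epsilon_j=\eta(t_j)$.

For a generator $\theta$, the value $f(t_j)$ is the norm of $t_j-\theta$, so $\eta(f(t_j))=\chi(t_j-\theta)$. It thus suffices to find a generator at which
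$$W(\theta)=\prod_{j=1}^s\bigl(1+\epsilon_j\chi(t_j-\theta)\bigr)$$
is nonzero. Expanding the product and applying Weil's bound gives
$$\sum_{\theta\in\mathbb F_{q^d}}W(\theta)\ge q^d-\bigl(s2^{s-1}-2^s+1\bigr)q^{d/2}.$$
There are at most $\sum_{1\le k\le d/2}q^k<\frac32q^{d/2}$ non-generators, and each contributes at most $2^s$. Hence an admissible generator exists as soon as
$$q^{d/2}\ge(s+1)2^{s-1}+1.\tag{4}$$

For $d\ge8$ we have $q\ge11$ and $s\le3d/2-2$. The right side of (4) is then at most $\frac{3d}{16}8^{d/2}$, which is less than $11^{d/2}$ by Bernoulli's inequality.

For $d=2,\dots,7$, the right side of (4) equals $3,7,41,97,513,1153$ respectively. This leaves three pairs $(d,q)$.

- For $(3,3)$, take $f=t^3+t^2-1$. It has no root in $\mathbb F_3$, and Examples 6 gives the points.
- For $(4,5)$, take the irreducible polynomial $f=t^4-2$. It equals $4$ at the four nonzero points.
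- For $(6,7)$, take $f=G(t^2)$ with $G=u^3-u^2-u+2$. The values of $G$ at $0,\dots,6$ are $2,1,4,3,4,6,1$. So $G$ is irreducible, and $f$ takes only the square values $1,2,4$. A root of $G$ has norm $-2$, which is not a square in $\mathbb F_7$. That root is therefore not a square in $\mathbb F_{7^3}$, and $f$ is irreducible. ∎

### 4.2 Complete fields and number fields

**Proposition 9.** *If $K$ is complete for a nontrivial absolute value, every generator of a simple extension $E/K$ is admissible.*

*Proof.* The quotient $F(t)/t^{2e}$ tends to $1$ as $|t|\to\infty$, and all elements close enough to $1$ are squares. ∎

Over $\mathbb Q$, we use Mestre's method of producing rational points by completing a square [13].

**Proposition 10.** *For each $d\ge2$, infinitely many number fields of degree $d$ have an admissible generator over $\mathbb Q$.*

*Proof.* Fix an odd prime $p$. Put $a_i=1+ip$ and $H=\prod_{i=0}^d(t-a_i)$. Each $a_i^d-p$ is a nonzero square in $\mathbb Q_p$. For $\varepsilon=0$, the system
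$$H(t)=\varepsilon y,\qquad y^2=t^d-p$$
thus has $2d+2$ nonsingular solutions over $\mathbb Q_p$. By the implicit function theorem they persist for a small $\varepsilon\ne0$. Their abscissas are then distinct, since $t$ determines $y$. So $H^2-\varepsilon^2(t^d-p)$ has $2d+2$ distinct roots in $\mathbb Q_p$.

Approximate these roots by distinct rationals $s_0,\dots,s_{2d+1}$, and complete the square over $\mathbb Q$:
$$\prod_i(t-s_i)=\widetilde H^2-R,\qquad\deg R\le d.$$
If the approximation is close enough, $R/\varepsilon^2$ is close to $t^d-p$ and is an Eisenstein polynomial. A root $\xi$ of $R$ then generates a number field of degree $d$, totally ramified at $p$. Moreover, every $R(s_i)=\widetilde H(s_i)^2$ is a nonzero square.

For the generator $\theta=1/(\xi-s_0)$, Definition 3 gives
$$F(t)=t^{2e}R(s_0+1/t)/R(s_0).$$
This is a square at the $2d+1$ points $1/(s_i-s_0)$ with $i\ge1$, so $\theta$ is admissible. Varying $p$ gives infinitely many fields. ∎

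## 5 Minimality of the number of multiplications

### 5.1 The lower bound

Consider an identity (1). Fix a nonzero linear form $\tau:E\to K$. The pairing $\tau(xy)$ is nondegenerate, so $\alpha_j(x)=\tau(a_jx)$ and $\beta_j(x)=\tau(b_jx)$ for some $a_j,b_j\in E$. Define
$$T_j(x)=\tfrac12\bigl(\alpha_j(x)b_j+\beta_j(x)a_j\bigr),\qquad L_j=\operatorname{Im}T_j,\qquad w_j(c)=\tau(cz_j).$$
The space $L_j$ has dimension at most two, and at most one if the $j$th product is symmetric.

Multiplying (2) by $c$ and applying $\tau$ gives $\tau(cxy)=\sum_jw_j(c)\,\tau(yT_j(x))$ for all $y$. Therefore
$$cx=\sum_{j=1}^\ell w_j(c)\,T_j(x)\qquad(c,x\in E).\tag{5}$$
We now adapt the classical argument for the bound $2d-1$ [9, 16].

**Theorem 11.** *Every extension of degree $d$ satisfies $\mu(E/K)\ge\lceil3d/2\rceil-1$. Moreover, a scheme with $u$ general and $v$ symmetric products satisfies*
$$u+v\ge2d-1\qquad\text{or}\qquad 2u+v\ge3d-2.$$

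*Proof.* By (2), the $z_j$ span $E$, so $\ell\ge d$. Given any set $J$ of $d-1$ indices, there is $c\ne0$ with $w_j(c)=0$ for all $j\in J$. Multiplication by $c$ has rank $d$, so (5) gives
$$\sum_{j\notin J}\dim L_j\ge d.$$
In particular $2(\ell-d+1)\ge d$, which is the first claim.

If $u\ge d-1$, choose $J$ among the general products. This gives $2(u-d+1)+v\ge d$. Otherwise choose $J$ to contain all the general products. This gives $u+v-(d-1)\ge d$. ∎

So $\mu(E/K)=r$ for all the extensions of Section 4.

### 5.2 Admissible generators are necessary

**Theorem 12.** *Let $d\ge6$ be even. Then $\mu(E/K)=3d/2-1$ if and only if $E/K$ has an admissible generator.*

One direction follows from Theorems 5 and 11. For the other, let $d=2e$ with $e\ge3$, and fix an identity (1) with $\ell=r=3e-1$.

The *support* of $c\in E$ is the set of indices $j$ with $w_j(c)\ne0$. By (5), the support of a nonzero element has at least $e$ indices. For a set $S$ of at least $e$ indices, let $C_S$ be the space of elements whose support lies in $S$. Then
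$$\dim C_S=|S|-e+1.\tag{6}$$
Indeed, $C_S$ is defined by $r-|S|$ equations, which gives the lower bound. Imposing $|S|-e+1$ further equations $w_j=0$ with $j\in S$ leaves only $0$, which gives the upper bound.

For $|I|=e$, choose $c_I$ spanning $C_I$. Its support is exactly $I$. Applying (5) to $c_I$ and comparing dimensions shows that every $L_j$ is a plane, that $E=\bigoplus_{j\in I}L_j$, and that
$$E\longrightarrow\prod_{j\in I}L_j,\qquad x\longmapsto(T_j(x))_{j\in I}\tag{7}$$
is an isomorphism. In particular, the planes $L_j$ are pairwise distinct.

The commutativity of $E$ forces these planes to be multiples of one another.

**Lemma 13.** *If $|S|=e+1$ and $i,j\in S$, then $c_{S\setminus i}\,L_i=c_{S\setminus j}\,L_j$.*

*Proof.* Let $c,c'$ be a basis of $C_S$. For $k\in S$, put $\delta_k=w_k(c)c'-w_k(c')c$. By (6), the form $w_k$ does not vanish on $C_S$, so $\delta_k\ne0$. Also $w_k(\delta_k)=0$, so $\delta_k\in K^*c_{S\setminus k}$.

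Expanding the two inner products of $c'(cx)=c(c'x)$ by (5) gives
$$\sum_{k\in S}\delta_k\,T_k(x)=0\qquad(x\in E).$$
Let $i\ne j$ and $a\in L_i$. By (7) for $I=S\setminus j$, there is $x$ with $T_i(x)=a$ and $T_k(x)=0$ for all $k\in S\setminus\{i,j\}$. Then $\delta_ia=-\delta_jT_j(x)$. Hence $\delta_iL_i\subseteq\delta_jL_j$, and the two planes are equal. ∎

**Lemma 14.** *Let $i\neq j$. The class of $c_{S\setminus i}/c_{S\setminus j}$ in $E^*/K^*$ is the same for all sets $S$ of size $e+1$ containing $i$ and $j$.*

*Proof.* By Lemma 13, the set $K'=\{\kappa\in E:\kappa L_l\subseteq L_l\}$ does not depend on $l$. It is a $K$-subalgebra of $E$, hence a field.

It suffices to compare two sets $S,S'$ containing $i,j$ that differ by the exchange of one index. They share $e\ge3$ indices, so they share a third index $k$. For $l\in\{i,j\}$, put
$$\lambda_l=c_{S\setminus l}/c_{S\setminus k},\qquad\lambda'_l=c_{S'\setminus l}/c_{S'\setminus k}.$$
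Lemma 13 gives $\lambda_lL_l=L_k=\lambda'_lL_l$. Thus $\lambda'_l=\kappa_l\lambda_l$ with $\kappa_l\in K'^*$. Moreover, $\lambda_i$ and $\lambda_j$ are linearly independent over $K'$, since $L_i\ne L_j$.

The elements $c_{S\setminus i},c_{S\setminus j},c_{S\setminus k}$ lie in the plane $C_S$. They are pairwise independent over $K$, because their supports differ. The same holds for $S'$. So there are $a,b,a',b'\in K^*$ with
$$a\lambda_i+b\lambda_j=1=a'\kappa_i\lambda_i+b'\kappa_j\lambda_j.$$
Independence over $K'$ gives $\kappa_i=a/a'$ and $\kappa_j=b/b'$. Both lie in $K^*$, so $\lambda_i/\lambda_j$ and $\lambda'_i/\lambda'_j$ have the same class. ∎

*Proof of Theorem 12.* Write $\sim$ for equality in $E^*/K^*$. Put $\pi_r=1$. For $j<r$, let $\pi_j$ represent the class of $c_{S\setminus j}/c_{S\setminus r}$ given by Lemma 14. Using a set that contains $i,j,r$, and then Lemma 14 again, we get
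$$c_{S\setminus i}/c_{S\setminus j}\sim\pi_i/\pi_j\qquad\text{whenever }|S|=e+1\text{ and }i,j\in S.\tag{8}$$

We first recover the points. For distinct $i,j<r$, choose $S$ containing $i,j,r$. The elements $1,\pi_i,\pi_j$ are pairwise independent and lie in the plane $c_{S\setminus r}^{-1}C_S$. With $\theta=\pi_1$, we can therefore rescale the $\pi_j$ so that
$$\pi_j=t_j-\theta\qquad(1\le j\le r-1),$$
where the $t_j\in K$ are distinct.

Next, $\theta$ generates $E$. Any two sets of size $e$ are joined by a sequence of exchanges, so by (8) all quotients $c_I/c_J$ lie in $K(\theta)$. Consider the $d$ elements $c_I$ with $I=\{1,\dots,e-1,j\}$ and $e\le j\le r$. They are linearly independent, since each $w_j$ with $j\ge e$ is nonzero on exactly one of them. Hence $[K(\theta):K]=d$. Let $f$ be the minimal polynomial of $\theta$.

Finally, each $f(t_j)$ is a square. The quadratic form
$$\tau(c_Ix^2)=\sum_{j\in I}w_j(c_I)\,\alpha_j(x)\beta_j(x)$$
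is nondegenerate of dimension $2e$. The $2e$ linear forms on the right are therefore a basis of the dual of $E$, and the determinant of the form is $(-1)^e$ modulo squares.

This determinant also equals $\operatorname{Nm}_{E/K}(c_I)$ times the determinant of $\tau(x^2)$. Consequently every $\operatorname{Nm}_{E/K}(c_I/c_J)$ is a square. Since $d$ is even, norms of elements of $K^*$ are squares too. Hence
$$f(t_j)=\operatorname{Nm}_{E/K}(t_j-\theta)=\operatorname{Nm}_{E/K}(\pi_j)$$
is a square for every $j<r$, and $\theta$ is admissible. ∎

Together with Proposition 8, this gives an exact threshold.

**Corollary 15.** *Let $q$ be odd and let $d\ge6$ be even. Then $\mu(\mathbb F_{q^d}/\mathbb F_q)=3d/2-1$ if and only if $q\ge3d/2-2$.*

### 5.3 Comparison when symmetric products are cheaper

Suppose that a general product costs $1$ and a symmetric one costs $\gamma$, with $0<\gamma\le1$. Let $\epsilon\in\{0,1\}$ be the parity of $d$. Interpolation of $XX^{\mathsf T}$ uses $2d-1$ symmetric products. For odd $d$, Algorithm 4 can use the point $(0,0)$, whose product is symmetric. The two methods therefore cost
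$$(2d-1)\gamma\qquad\text{and}\qquad\lfloor3d/2\rfloor-1+\epsilon\gamma .$$

No scheme costs less than the smaller of these two values. By Theorem 11, we need only consider the case $2u+v\ge3d-2$.

- If $\gamma\le1/2$, then $u+\gamma v\ge\gamma(2u+v)\ge(2d-1)\gamma$.
- If $\gamma>1/2$ and $v\ge\epsilon$, then $u+\gamma v\ge\frac{3d-2}{2}+(\gamma-\frac12)\epsilon$, which is the second value.
- If $v=0$ and $d$ is odd, then $u\ge r$, which is at least the second value.

Algorithm 4 is the cheaper method whenever $\gamma>3/4$. For large matrices multiplied with exponent $\omega$, the reduction of [7] gives the ratio $2/(2^\omega-3)$. A single product of half the inner dimension, as in [2, §6], gives the ratio $4/2^\omega$. Both exceed $3/4$ when $\omega<\log_2(16/3)\approx2.415$.

With the classical or Strassen's algorithm, on the other hand, ratios near or below $1/2$ are available [7, 17]. Interpolation then remains preferable for large matrices.

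## 6 The case of large extensions of a fixed finite field

When $d$ is large compared with $q$, the line has too few points. Following D. V. and G. V. Chudnovsky [3], we replace it by a curve of higher genus. The additional difficulty here is to find a function that plays the role of $F$.

**Theorem 16.** *There are absolute constants $q_0$ and $C$ such that, for every odd $q\ge q_0$ and every $d\ge2$,*
$$\lceil3d/2\rceil-1\le\mu(\mathbb F_{q^d}/\mathbb F_q)\le\Bigl(\frac32+\frac C{\log q}\Bigr)d .$$

*Proof.* The lower bound is Theorem 11. By Proposition 8, we may assume $d>2q/3$.

There is an absolute constant $c>0$ such that, for all $q$ and $g$, some smooth projective geometrically irreducible curve of genus $g$ over $\mathbb F_q$ has at least $cg\log q$ rational points [8]. Take
$$g=\lceil2d/(c\log q-4)\rceil.$$
For $q_0$ large, we have $g=O(d/\log q)$ and $g\le d/6$. The resulting curve $\mathcal X$ has distinct rational points $\mathfrak p_0,\dots,\mathfrak p_\nu$, where $\nu=2d+4g-1$. Put $\mathfrak m=\mathfrak p_1+\dots+\mathfrak p_\nu$, and let $\epsilon$ again be the parity of $d$.

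*Construction of $F$.* We claim that there are a place $\mathfrak q$ of degree $d$, a divisor $G$ prime to $\mathfrak m$, and a function $F$ on $\mathcal X$ with
$$\operatorname{div}F=\mathfrak q+\epsilon\mathfrak p_0-2G,\qquad F(\mathfrak p_i)=1\quad(1\le i\le\nu).\tag{9}$$
Let $\mathrm{Cl}_{\mathfrak m}$ be the group of divisors prime to $\mathfrak m$, modulo divisors of functions equal to $1$ on $\mathfrak m$. Put $\Gamma=\mathrm{Cl}_{\mathfrak m}/2\mathrm{Cl}_{\mathfrak m}$. The claim says that $\mathfrak q+\epsilon\mathfrak p_0$ vanishes in $\Gamma$ for some $\mathfrak q$ of degree $d$.

There is an exact sequence $(\mathbb F_q^*)^\nu\to\mathrm{Cl}_{\mathfrak m}\to\operatorname{Pic}\mathcal X\to0$, and the Jacobian has at most $2^{2g}$ points of order dividing two. Hence
$$|\Gamma|\le2^{\nu+2g+1}=2^{2d+6g}\le8^d.$$
For a character $\chi$ of $\Gamma$, put
$$\psi(\chi)=\chi(\mathfrak p_0)^\epsilon\sum_{\mathfrak p\nmid\mathfrak m,\ \deg\mathfrak p\mid d}(\deg\mathfrak p)\,\chi(\mathfrak p)^{d/\deg\mathfrak p}.$$
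For the two characters $1$ and $(-1)^{\deg}$, this equals $|\mathcal X(\mathbb F_{q^d})|-\nu=q^d+O(dq^{d/2})$.

Every other character is nontrivial on the classes of degree zero. By Weil's theorem [14, Chapter 9], its $L$-function, with the Euler factors at $\mathfrak m$ removed, is a polynomial of degree at most $2g-2+\nu$ whose inverse roots have modulus at most $\sqrt q$. So $|\psi(\chi)|\le(2g-2+\nu)q^{d/2}$. Therefore
$$\sum_\chi\psi(\chi)=2q^d+O(d\,8^dq^{d/2}).$$

By orthogonality, the left side is $|\Gamma|$ times the sum of $\deg\mathfrak p$ over those places in the sum for which $(d/\deg\mathfrak p)\mathfrak p+\epsilon\mathfrak p_0$ vanishes in $\Gamma$. The places of degree less than $d$ contribute at most
$$|\Gamma|\sum_{1\le k\le d/2}|\mathcal X(\mathbb F_{q^k})|=O(d\,8^dq^{d/2}).$$
All implied constants are absolute. For $q_0$ large, the term $2q^d$ exceeds both errors for every $d\ge2$. Some place of degree $d$ must then contribute, which proves (9).

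*The algorithm.* Identify $\mathbb F_{q^d}$ with the residue field of $\mathfrak q$. Put $D=(d+2g-1)\mathfrak p_0$ and $k=\lfloor d/2\rfloor$. Since $\deg G=\lceil d/2\rceil$, the divisors $D-\mathfrak q$ and $D-G-\mathfrak p_1-\dots-\mathfrak p_k$ both have degree $2g-1$. By the Riemann–Roch theorem, the evaluation maps
$$\mathcal L(D)\to\mathbb F_{q^d}\ \text{ at }\mathfrak q,\qquad\mathcal L(D-G)\to\mathbb F_q^{\,k}\ \text{ at }\mathfrak p_1,\dots,\mathfrak p_k$$
are surjective. We can thus associate with $x\in\mathbb F_{q^d}$, linearly, functions $X\in\mathcal L(D)$ and $V\in\mathcal L(D-G)$ such that
$$X(\mathfrak q)=x,\qquad V(\mathfrak p_i)=X(\mathfrak p_i)\quad(1\le i\le k).$$

By (9), $FV^2\in\mathcal L(2D-\mathfrak q)$. So $N=X^2-FV^2$ lies in $\mathcal L(2D)$ and satisfies $N(\mathfrak q)=x^2$. Since $\nu>\deg 2D$, the function $N$ is linearly determined by the values
$$N(\mathfrak p_i)=\bigl(X(\mathfrak p_i)+V(\mathfrak p_i)\bigr)\bigl(X(\mathfrak p_i)-V(\mathfrak p_i)\bigr)\qquad(1\le i\le\nu).$$
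The first $k$ of them are zero. We obtain an identity (1) with $\nu-k=\lceil3d/2\rceil+4g-1$ products, and $g=O(d/\log q)$. ∎

## 7 Conjugate transposition and the quaternion algebra

### 7.1 Extensions with a conjugation

**Proposition 17.** *Let $E/K$ be separable of degree $d$, with $|K|\ge2d-1$. Let $\sigma$ be a $K$-automorphism of $E$ of order two, and put $M^H=\sigma(M)^{\mathsf T}$. The least number of products in a scheme for $MM^H$ is $d$.*

*Proof.* Apply a scheme with $\ell$ products to the column $(x,y)^{\mathsf T}$. An off-diagonal entry gives a bilinear algorithm for $x\sigma(y)$ with $2\ell$ multiplications. Hence $2\ell\ge2d-1$ by [9].

The subspace $E^-=\{x:\sigma x=-x\}$ generates $E$, so every proper intermediate field meets it in a proper subspace. There are finitely many such fields, and fewer than $|K|$ if $K$ is finite. They therefore do not cover $E^-$, and some generator $\theta$ satisfies $\sigma\theta=-\theta$.

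Write $M=X(\theta)$ with $\deg X<d$, and put $N(t)=X(t)X(-t)^{\mathsf T}$. Then $N(\theta)=MM^H$, $\deg N\le2d-2$ and $N(-t)=N(t)^{\mathsf T}$. So $d$ products give the values of $N$ at $2d-1$ distinct points $0,\pm t_1,\dots,\pm t_{d-1}$. ∎

The same pairing of a product with its transpose appears in [2, §6] for Gaussian integers modulo a split modulus.

### 7.2 The quaternion algebra

Let $M=A+B\mathbf i+C\mathbf j+D\mathbf k$, where $A,B,C,D$ are matrices over $K$ and $\mathbf i^2=\mathbf j^2=\mathbf k^2=\mathbf{ijk}=-1$. Put $[X,Y]=XY^{\mathsf T}-YX^{\mathsf T}$ and $\{X,Y\}=XY^{\mathsf T}+YX^{\mathsf T}$. Then
$$\begin{aligned}
MM^H={}&AA^{\mathsf T}+BB^{\mathsf T}+CC^{\mathsf T}+DD^{\mathsf T}\\
&-([A,B]+[C,D])\mathbf i-([A,C]+[D,B])\mathbf j-([A,D]+[B,C])\mathbf k,\\[2pt]
MM^{\mathsf T}={}&AA^{\mathsf T}-BB^{\mathsf T}-CC^{\mathsf T}-DD^{\mathsf T}\\
&+(\{A,B\}+[C,D])\mathbf i+(\{A,C\}+[D,B])\mathbf j+(\{A,D\}+[B,C])\mathbf k.
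\end{aligned}$$

**Proposition 18.** *There are schemes with $4$ products for $MM^H$ and with $6$ products for $MM^{\mathsf T}$. Both counts are minimal if $K$ is an ordered field.*

*Proof.* For $MM^H$, compute
$$\begin{aligned}
P_1&=A(A+B+C+D)^{\mathsf T},&P_2&=B(B-A-C+D)^{\mathsf T},\\
P_3&=C(C-A+B-D)^{\mathsf T},&P_4&=D(D-A-B+C)^{\mathsf T}.
\end{aligned}$$
The scalar component is $\operatorname{Sym}(P_1+P_2+P_3+P_4)$. With $R_j=P_j-P_j^{\mathsf T}$, the other components follow from
$$\begin{aligned}
R_1+R_2-R_3-R_4&=2([A,B]+[C,D]),\\
R_1-R_2+R_3-R_4&=2([A,C]+[D,B]),\\
R_1-R_2-R_3+R_4&=2([A,D]+[B,C]).
\end{aligned}$$

For $MM^{\mathsf T}$, compute $AB^{\mathsf T}$, $AC^{\mathsf T}$, $AD^{\mathsf T}$ and
$$Q_1=(B+A)(B-A+C-D)^{\mathsf T},\quad Q_2=C(C+D-B)^{\mathsf T},\quad Q_3=D(D+B-C)^{\mathsf T}.$$
The first three products give $\{A,B\}$, $\{A,C\}$ and $\{A,D\}$. They also give
$$Q_1'=Q_1-A(B+C-D)^{\mathsf T}+BA^{\mathsf T}=B(B+C-D)^{\mathsf T}-AA^{\mathsf T}.$$
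The scalar component is $-\operatorname{Sym}(Q_1'+Q_2+Q_3)$. Subtracting their transposes from $Q_1',Q_2,Q_3$ gives
$$[B,C]+[D,B],\qquad[C,D]+[B,C],\qquad[D,B]+[C,D].$$
These determine the three remaining brackets, since $2$ is invertible.

Now let $K$ be ordered. A definite quadratic form in $k$ variables is not a linear combination of fewer than $k$ products $\alpha_j\beta_j$, since it would vanish on the common kernel of the $\alpha_j$. Take $M=x_1+x_2\mathbf i+x_3\mathbf j+x_4\mathbf k$ of size $1\times1$. Then $MM^H=\sum x_i^2$ needs four products.

For $MM^{\mathsf T}$, the span of the $\ell$ products contains $x_1x_2$, $x_1x_3$, $x_1x_4$ and $x_1^2-x_2^2-x_3^2-x_4^2$. Restriction to $x_1=0$ annihilates the first three forms. The restricted span is therefore generated by at most $\ell-3$ restricted products. It contains $x_2^2+x_3^2+x_4^2$, so $\ell-3\ge3$. ∎

## 8 Perspective

For a general product in a simple extension, attaining the bound $2d-1$ depends only on the size of the base field. For squaring in even degree at least six, attaining the bound $3d/2-1$ is a problem about rational points on hyperelliptic curves. We have solved that problem over finite fields and for simple extensions of complete fields. Over $\mathbb Q$, we have only constructed fields for which the points exist.

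**Open question 1.** Is there a number field of degree $d$ with $\mu(E/\mathbb Q)>\lceil3d/2\rceil-1$? How does the largest value of $\mu(E/\mathbb Q)$ grow with $d$?

The proof of Theorem 12 relies on the isomorphism (7), which can fail by one dimension when $d$ is odd.

**Open question 2.** For large odd $d$, does every extension attaining the lower bound have an admissible generator?

Finally, we have not implemented Algorithm 4. Its practical value will depend on finding moduli for which the constants $t_j$ and $y_j$ are cheap to multiply by, as they are for the cubic family of Examples 6.
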